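\documentclass[11pt]{llncs}
\usepackage{a4wide}
\usepackage{amsmath,amssymb}
\usepackage[ruled]{algorithm2e}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Post-Processing Dendrograms with Two Scale Factors:\\
All Best Partitions, in Optimal Time for Balanced Hierarchies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Community detection algorithms often return a dendrogram, which is then cut so as to maximize an additive quality function. Pons and Latapy showed how to do this for all values of one scale factor at once, in time $\mathcal{O}(\Lambda)$, where $\Lambda$ is the path length of the dendrogram. We extend their theorem to two independent scale factors and remove its monotonicity assumptions. On $n$ vertices there are at most $2n\Lambda$ best partitions, and the optimal quality as a function of both factors is computed in time $\mathcal{O}(n\Lambda)$. The best earlier bounds known to us are quasi-polynomial. For balanced dendrograms our bounds are $\mathcal{O}(n^2\log n)$, and we prove that they are tight, logarithm included.
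\end{abstract}

\section{Introduction}

The quality of a partition of a network into communities is usually a compromise between several criteria. The modularity, for instance, weighs the edges inside communities against a penalty on large communities, and a scale factor sets the rate of exchange. A third criterion brings a second factor. This happens when one also penalizes the number of communities, or when the network has several layers \cite{Mucha}. The parameters then range over a plane, and one wants the map of the regions in which each partition is best. The method of \cite{Weir} draws such maps for a list of partitions given explicitly. We draw them for the exponentially many partitions encoded by a dendrogram.

Formally, a \emph{dendrogram} on a set $V$ of $n$ vertices is a rooted tree whose nodes are subsets of $V$, called \emph{communities}. The root is $V$, the leaves are the single vertices, and each internal node is the disjoint union of its two or more children. We denote by $\Pi$ the set of partitions of $V$ into nodes of the dendrogram, and by $\Lambda=\sum_{\cC}|\cC|$ its \emph{path length}, the sum being over all nodes. One has $\Lambda=\mathcal{O}(n\log n)$ for \emph{balanced} dendrograms, meaning those of height $\mathcal{O}(\log n)$. The average of $\Lambda$ over binary trees is $\mathcal{O}(n\sqrt n)$, and its maximum is $\mathcal{O}(n^2)$ \cite{SF}.

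The case of one scale factor is well understood. Pons and Latapy \cite{PL} take $Q_\alpha(\cP)=\sum_{\cC\in\cP}\big(\alpha h(\cC)+(1-\alpha)l(\cC)\big)$, with $h$ superadditive and $l$ subadditive. They prove that the best partitions are nested, and they compute $\alpha\mapsto\max_{\cP\in\Pi}Q_\alpha(\cP)$ in time $\mathcal{O}(\Lambda)$. Close relatives of this result occur in the pruning of decision trees \cite{CART} and in image segmentation \cite{Guigues}. Carlson and Eppstein \cite{CE} solve the equivalent problem on rooted subtrees in optimal time $\mathcal{O}(n\log n)$, for arbitrary affine weights. The linear bound on the number of solutions extends to series-parallel orders \cite{Eppstein} and to monotone formulas \cite{HY}.

With two factors the best partitions are no longer nested, and the first difficulty is to count them. Eppstein \cite[Sect.~1.4]{Eppstein} leaves open whether a polynomial bound holds with more than one parameter, for several classes of orders; rooted trees are a special case of one of them. A quasi-polynomial bound follows by viewing each community as an arc that spans an interval of leaves, so that partitions become paths. For parametric shortest paths, Gajjar and Radhakrishnan \cite{GR} obtain $n^{\mathcal{O}(\log^2n)}$ with two parameters; see \cite{BFP,CGR} for later work on any number of parameters. No bound valid for all graphs can be polynomial, as there may be $n^{\Omega(\log n)}$ shortest paths with a single parameter \cite{Carstensen,MS}.

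\subsection*{Contribution}

We consider three arbitrary real functions $q_0,q_1,q_2$ on the communities. For $\theta=(\alpha,\beta)\in\RR^2$ we define the \emph{two-scale quality function}
\[
Q_\theta(\cP)=\sum_{\cC\in\cP}q_\theta(\cC),\qquad
q_\theta=q_0+\alpha q_1+\beta q_2 .
\]
Running times count arithmetic operations and comparisons on real numbers.

First, we prove in Section~\ref{sec:curve} that only $\mathcal{O}(n^2)$ best partitions are met along a convex curve of the parameter plane, whatever the shape of the dendrogram.

Second, we deduce in Section~\ref{sec:plane} that the whole plane has at most $2n\Lambda$ best partitions (Theorem~\ref{th:count}), and we compute $\theta\mapsto\max_{\cP\in\Pi}Q_\theta(\cP)$ in time $\mathcal{O}(n\Lambda)$ (Theorem~\ref{th:algo}). Each bound of \cite{PL} is thus multiplied by $n$:
\begin{center}
\renewcommand{\arraystretch}{1.2}
\setlength{\tabcolsep}{8pt}
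\begin{tabular}{l|ccc}
 & balanced & average & worst case\\ \hline
one factor, monotone criteria \cite{PL} & $\mathcal{O}(n\log n)$ & $\mathcal{O}(n^{3/2})$ & $\mathcal{O}(n^2)$\\
two factors, arbitrary criteria & $\Theta(n^2\log n)$ & $\mathcal{O}(n^{5/2})$ & $\mathcal{O}(n^3)$
\end{tabular}
\end{center}
In the same time one can maximize any quasi-convex function of three additive criteria.

Finally, Section~\ref{sec:lower} proves the lower bound in this table (Theorem~\ref{th:lower}). It holds on complete binary dendrograms, with criteria that are superadditive or subadditive as in \cite{PL}. In particular the order $n^2$, which arrangements of $n$ lines would suggest, is not the right one.

\section{Best partitions along a convex curve}\label{sec:curve}

We begin with some notation. A \emph{forest} $\cF$ is a collection of dendrograms on disjoint sets of vertices, each node carrying an affine function $\theta\mapsto q_\theta(\cC)$. Its partitions $\Pi(\cF)$, its number of leaves $|\cF|$ and its path length $\Lambda(\cF)$ are defined as above, and we put $M_\cF(\theta)=\max_{\cP\in\Pi(\cF)}Q_\theta(\cP)$. A partition \emph{splits} a node if that node is not contained in one of its communities.

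For an internal node $\cC$, the forest $\cF/\cC$ is obtained by deleting the proper descendants of $\cC$. The node $\cC$ then counts as a single vertex, and all remaining nodes keep their qualities. The forest $\cF\setminus\cC$ is obtained by deleting $\cC$ and its ancestors.

\begin{definition}
The \textbf{best partition} $\cP_\theta(\cF)$ is the element of $\Pi(\cF)$ that maximizes $Q_\theta$ and, subject to this, has the most communities. The \textbf{domain} of a partition $\cP$ is $\{\theta:\cP_\theta(\cF)=\cP\}$.
\end{definition}

The first item below is the recursion of \cite{PL}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item The best partition of a forest is unique, and is the union of the best partitions of its trees. For a tree with root $\cC$ and subtrees $T_i$, it is $\{\cC\}$ if $q_\theta(\cC)>\sum_iM_{T_i}(\theta)$, and $\bigcup_i\cP_\theta(T_i)$ otherwise.
\item Every domain is convex.
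\item For an internal node $\cC$, the partition $\cP_\theta(\cF)$ is $\cP_\theta(\cF/\cC)$ or $\cP_\theta(\cF\setminus\cC)$, and $M_\cF=\max(M_{\cF/\cC},M_{\cF\setminus\cC})$.
\end{enumerate}
\end{lemma}
\begin{proof}
We maximize the pair $(Q_\theta(\cP),|\cP|)$ lexicographically. This pair is additive over disjoint unions, and $\{\cC\}$ is the only partition of $\cC$ with one community. Item~1 follows by induction. The domain of $\cP$ is defined by one affine inequality, strict or not, for each other partition; this gives item~2. For item~3, the partitions that split $\cC$ are those of $\cF\setminus\cC$, and the others are those of $\cF/\cC$.
\qed\end{proof}

\begin{definition}
A \textbf{convex sequence} is a non-empty finite sequence of distinct points of $\RR^2$ that lie on the boundary of their convex hull, listed in their order along this boundary (along the line, if they are collinear). Given such a sequence $\theta_1,\theta_2,\dots$, we write $e(\cF)+1$ for the number of distinct partitions $\cP_{\theta_i}(\cF)$.
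\end{definition}

\begin{lemma}\label{lem:ds}
Along a convex sequence, $\cP_{\theta_i}(\cF)$ changes at most $2e(\cF)$ times. Moreover $e(\cF)\le2\sum_Te(T)$, where $T$ ranges over the trees of $\cF$.
\end{lemma}
\begin{proof}
For $i<j<k<l$ the segments $[\theta_i,\theta_k]$ and $[\theta_j,\theta_l]$ meet. Domains are convex and disjoint, so the sequence of best partitions has no subsequence $\cP,\cP',\cP,\cP'$ with $\cP\ne\cP'$. After merging equal neighbours, it is a Davenport--Schinzel sequence of order $2$. Such a sequence on $s$ symbols has length at most $2s-1$ \cite{SA}, which proves the first claim. The second follows, since the best partition of $\cF$ changes only when that of one of its trees does.
\qed\end{proof}

Applying Lemma~\ref{lem:ds} at every node loses a factor $2$ per level, which is too much unless the tree is perfectly balanced. We apply it only at selected nodes of a heavy path, in the sense of \cite{ST}, and we average over the selection.

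\begin{theorem}\label{th:curve}
For every dendrogram $T$ on $n$ vertices and every convex sequence, $e(T)\le n(n-1)$.
\end{theorem}
\begin{proof}
We may assume that $T$ is binary. Indeed we can insert nodes whose quality is so low that they are used at no point of the sequence. We argue by induction on $n$, the case $n=1$ being clear.

Let $\cC_1,\dots,\cC_{p+1}$ be a path from the root to a leaf that always enters a largest child. Let $T_i$ be the subtree at $\cC_i$, let $n_i=|\cC_i|$, and let $s_i=n_i-n_{i+1}\le n_{i+1}$ be the size of the other child of $\cC_i$. Put
\[
D_i=n_i^2-n_i-e(T_i).
\]
Then $D_{p+1}=0$, and we have to show that $D_1\ge0$.

Take $j\le k\le p$ and let $c=s_j+\dots+s_{k-1}=n_j-n_k$. The tree $T_j/\cC_k$ has $c+1<n_j$ leaves. The forest $T_j\setminus\cC_k$ consists of $T_{k+1}$ and of trees of sizes $s_j,\dots,s_k$. Lemma~\ref{lem:basic}(3), Lemma~\ref{lem:ds} and the induction hypothesis give
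\[
e(T_j)\le1+c(c+1)+2\sum_{i=j}^ks_i(s_i-1)+2e(T_{k+1}).
\]
We add $n_j$ to both sides, and use $\sum_{i=j}^ks_i+n_{k+1}=n_j$ and $1+c\le n_j$:
\[
e(T_j)+n_j\le c^2+2\sum_{i=j}^ks_i^2+2\big(e(T_{k+1})+n_{k+1}\big).
\]
Since $n_j^2=c^2+2cn_k+(n_{k+1}+s_k)^2$, this reads
\begin{equation}\label{eq:slack}
D_j\ \ge\ \sum_{i=j}^{k-1}2s_i(n_k-s_i)-(n_{k+1}-s_k)^2+2D_{k+1}.
\end{equation}

Now fix a real $t\in[n/2,n)$. For $i\le p$, let $u_i$ be the only number of the form $t2^{-r}$, with $r\ge0$ an integer, that lies in $[n_i/2,n_i)$. We have $u_1=t$. As $n_{i+1}\ge n_i/2$, for $i<p$ we have $u_{i+1}=u_i$ if $u_i<n_{i+1}$, and $u_{i+1}=u_i/2$ otherwise. Also $n_p=2$, so $u_p\ge n_{p+1}$. The indices therefore fall into consecutive blocks on which $u_i$ equals $t,t/2,t/4,\dots$, and $i$ ends its block exactly when $u_i\ge n_{i+1}$.

We apply \eqref{eq:slack} to each block $j,\dots,k$ in turn. Within a block $n_k>u_k=u_i$, and so
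\[
D_1\ge\sum_{i=1}^p\frac{t}{u_i}\,f_i(u_i),
\qquad\text{where}\quad
f_i(u)=\begin{cases}
2s_i(u-s_i)&\text{if }u<n_{i+1},\\
-(n_{i+1}-s_i)^2&\text{otherwise.}
\end{cases}
\]
We integrate this inequality over $[n/2,n)$ against $dt/t^2$. The map $t\mapsto u_i$ is a bijection onto $[n_i/2,n_i)$, and $dt/t=du_i/u_i$ on each of its at most two linear pieces. With $a=n_{i+1}$ and $b=s_i$, the $i$-th term contributes
\begin{align*}
\int_{n_i/2}^{n_i}f_i(u)\frac{du}{u^2}
&=2b\int_{(a+b)/2}^{a}\frac{u-b}{u^2}\,du-(a-b)^2\int_a^{a+b}\frac{du}{u^2}\\
&=2b\ln\frac{2a}{a+b}-\frac{2b^2(a-b)}{a(a+b)}-\frac{b(a-b)^2}{a(a+b)}\\
&=2b\Big(\ln\frac{2a}{a+b}-1+\frac{a+b}{2a}\Big).
\end{align*}
This is non-negative because $\ln x\ge1-1/x$. Hence $D_1\ge0$.
\qed\end{proof}

\section{Two-scale community structure detection}\label{sec:plane}

We now pass from a curve to the whole plane. We first count the best partitions, and then turn the count into an algorithm.

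\subsection{Counting the best partitions}

\begin{theorem}\label{th:count}
For a forest with $n$ leaves and path length $\Lambda$, the best partition $\cP_\theta$ takes at most $2n\Lambda$ values as $\theta$ ranges over $\RR^2$.
\end{theorem}
\begin{proof}
We start from the $n$ isolated leaves, which have a single partition, and insert the internal nodes by non-decreasing size. When $\cC$ is inserted, its subtrees $T_1,\dots,T_k$ are trees of the current forest. Let $\mathcal{R}$ be the forest of the other current trees. Each of these has at most $|\cC|$ leaves. The set
\[
K=\Big\{\theta:\ q_\theta(\cC)>\sum_iM_{T_i}(\theta)\Big\}
\]
is open and convex, since each $M_{T_i}$ is convex. By Lemma~\ref{lem:basic}(1), the insertion changes the best partition to $\cP_\theta(\mathcal{R})\cup\{\cC\}$ on $K$, and does not change it elsewhere.

We group the best partitions, before and after the insertion, by their restriction to $\mathcal{R}$. Each group corresponds to a non-empty domain $\Omega$ of $\mathcal{R}$. If $\Omega$ misses $K$, the group is unchanged. If $\Omega\subseteq K$, the group shrinks to one partition. In the remaining case it gains at most one partition, and $\Omega$, being convex, meets the boundary of $K$.

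Choose a point of this boundary in each domain of the last kind. Each chosen point lies on a supporting line of $K$, so these points, if there are any, can be ordered into a convex sequence. They give distinct best partitions of $\mathcal{R}$. By Lemma~\ref{lem:ds} and Theorem~\ref{th:curve}, their number is at most
\[
1+2\sum_{T\in\mathcal{R}}|T|(|T|-1)\ \le\ 1+2n(|\cC|-1)\ \le\ 2n|\cC|.
\]
Summing over the internal nodes gives at most $1+2n(\Lambda-n)\le2n\Lambda$ partitions.
\qed\end{proof}

\subsection{Finding the best partition for every pair of scales}

We represent a convex piecewise affine function on $\RR^2$ by the subdivision of the plane into its maximal affine pieces, with the affine function of each piece. By Euler's formula, the size of this representation is linear in the number of pieces. Distinct pieces of $M_\cF$ come from distinct best partitions, so $M_\cF$ has size $\mathcal{O}(|\cF|\Lambda(\cF))$.

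We use two classical algorithms. Guibas and Seidel \cite{GS} overlay two convex planar subdivisions in time linear in the sizes of the input and the output; this computes the sum of two such functions. Chazelle \cite{Chazelle} intersects two convex polyhedra of $\RR^3$ in linear time; applied to epigraphs, this computes their maximum.

Performing these operations at each node of the dendrogram would rebuild large subdivisions too often. We cut the forest near its middle instead, as in the balancing of arithmetic expressions \cite{Brent}.

\begin{function}[ht]
\SetKwFunction{Map}{FindTwoScaleMap}
\caption{FindTwoScaleMap($\cF$)}
$n\leftarrow|\cF|$\;
\If{$n<12$}{\Return{$M_\cF$, computed by enumerating $\Pi(\cF)$}}
\If{every tree of $\cF$ has at most $2n/3$ leaves}{
 divide the trees into two forests $\cF_1,\cF_2$ with at most $2n/3$ leaves each\;
 \Return{\Map{$\cF_1$} $+$ \Map{$\cF_2$}}}
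$\cC\leftarrow$ the deepest node with more than $2n/3$ leaves\;
divide the subtrees of $\cC$ into two forests $\cF_1,\cF_2$ with at most $2n/3$ leaves each\;
$\cF_3\leftarrow$ the other trees of $\cF\setminus\cC$\;
$S\leftarrow$ \Map{$\cF_1$} $+$ \Map{$\cF_2$} $+$ \Map{$\cF_3$}\;
\Return{the maximum of $S$ and \Map{$\cF/\cC$}}
\end{function}

\begin{theorem}\label{th:algo}
For any two-scale quality function and any dendrogram, the function $\theta\mapsto\max_{\cP\in\Pi}Q_\theta(\cP)$ is computed by \texttt{FindTwoScaleMap} with $\mathcal{O}(n)$ evaluations of $q_0,q_1,q_2$ and $\mathcal{O}(n\Lambda)$ further operations. This is $\mathcal{O}(n^2\log n)$ for balanced dendrograms, $\mathcal{O}(n^{5/2})$ on average over binary trees, and $\mathcal{O}(n^3)$ in all cases.
\end{theorem}
\begin{proof}
The three criteria are evaluated once on each of the fewer than $2n$ nodes. The function is correct by Lemma~\ref{lem:basic}, with $M_\cF=0$ for the empty forest.

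Both divisions concern trees with at most $2n/3$ leaves each and more than $2n/3$ leaves in total. If one of these trees has at least $n/3$ leaves, we take it alone as $\cF_1$. Otherwise we add trees to $\cF_1$ until it has at least $n/3$ leaves. In both cases $n/3\le|\cF_1|\le2n/3$, and so $|\cF_2|\le2n/3$.

Consider a call on $\cF$, and let $w(\cF)=|\cF|\Lambda(\cF)$. Every function that this call handles, including the partial sums, is $M_{\cF'}$ for a forest with $w(\cF')\le w(\cF)$. By Theorem~\ref{th:count}, the call costs $\mathcal{O}(w(\cF))$, its recursive calls excluded.

We now bound the total weight $w$ of the calls that it makes directly. Let $\Lambda=\Lambda(\cF)$ and $\Lambda'=\Lambda(\cF_1)+\Lambda(\cF_2)$. In the case with two calls, this total is at most $\frac23n\Lambda$. In the case with four calls, the forests $\cF_3$ and $\cF/\cC$ have path length at most $\Lambda-\Lambda'$, and they have at most $n/3$ and $n/3+1$ leaves respectively. As $n\ge12$, the total is at most
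\[
\tfrac23n\Lambda'+\big(\tfrac23n+1\big)(\Lambda-\Lambda')\ \le\ \tfrac34n\Lambda .
\]
The costs of the successive levels of the recursion are thus bounded by a geometric series, whose sum is $\mathcal{O}(n\Lambda)$.
\qed\end{proof}

Each piece of the output carries the vector $\mathbf{Q}(\cP)=\sum_{\cC\in\cP}(q_0(\cC),q_1(\cC),q_2(\cC))$ of its best partition $\cP$. The partition itself is recovered in time $\mathcal{O}(n)$ by applying Lemma~\ref{lem:basic}(1) at an interior point of the piece.

\subsection{Non-additive quality functions}

The map also lets us combine the three criteria in a non-linear way. Recall that a function is \emph{quasi-convex} if its sublevel sets are convex. The reduction is the usual one; it is used for two criteria in \cite{CE}.

\begin{corollary}
Let $f$ be quasi-convex on a convex subset of $\RR^3$ containing all the vectors $\mathbf{Q}(\cP)$. A partition maximizing $f(\mathbf{Q}(\cP))$ over $\Pi$ can be found with $\mathcal{O}(n\Lambda)$ operations and evaluations of $f$.
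\end{corollary}
\begin{proof}
The maximum is attained at a vertex of the convex hull of the vectors $\mathbf{Q}(\cP)$. A vertex is the unique maximizer of an open set of linear forms, hence of a form with coefficients $(\pm1,\alpha,\beta)$. It therefore labels a piece of the map of $(q_0,q_1,q_2)$ or of the map of $(-q_0,q_1,q_2)$. We compute both maps and evaluate $f$ on each label.
\qed\end{proof}

\section{Optimality for balanced dendrograms}\label{sec:lower}

In this section we build complete binary dendrograms with $\Omega(n^2\log n)$ best partitions. As in the lower bounds for parametric shortest paths \cite{Carstensen,MS}, each step combines slightly perturbed copies of the previous instance. Here a step doubles the tree and nearly quadruples the number of corners of a certain polygon. At height $j$ there are thus about $4^j$ corners. The final tree contains about $n/2^j$ copies of this polygon, and they create about $n^2/4^j$ partitions near each corner. Every height then contributes $\Omega(n^2)$ partitions.

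\subsection{A quadrupling step}

Let $B_h$ be the complete binary dendrogram with $2^h$ leaves. It is convenient to prescribe, for each internal node $\cC$ with children $\cC_1,\cC_2$, the \emph{gain} $q(\cC_1)+q(\cC_2)-q(\cC)$ obtained by splitting it. Any gains can be realized: we put $q=0$ on the leaves and solve for $q$ upwards.

A \emph{labelling} $g$ of $B_h$ gives each internal node a gain that is an affine function of $z=(x,y)\in\RR^2$. A \emph{term} $U$ is a non-empty set of internal nodes that is closed under taking ancestors, and $g(U)$ is the sum of its labels. The partition that splits exactly the nodes of $U$ exceeds the one-community partition in quality by $g(U)$. We write $G[g]=\max_Ug(U)$, a convex function of $z$. The root is split by every optimal partition where $G[g]>0$, and by none where $G[g]<0$.

Linear combinations of labellings are taken node by node. For a real $\kappa$, the labelling $g+\kappa$ is obtained by adding $\kappa$ \emph{at the root only}, so that $(g+\kappa)(U)=g(U)+\kappa$. We denote by $[r;a,b]$ the labelling of $B_{h+1}$ with $r$ at the root and with labellings $a$ and $b$ on the left and right subtrees. The terms of $B_{h+1}$ are the pairs $(U,U')$ in which each entry is a term of $B_h$ or $\emptyset$, and
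\begin{equation}\label{eq:G}
G\big[[r;a,b]\big]=r+\max(0,G[a])+\max(0,G[b]).
\end{equation}

\begin{definition}
Let $g,\psi$ be labellings of $B_h$. An \textbf{$\eta$-chain} of length $m$ for $(g,\psi)$ consists of distinct terms $U_1,\dots,U_m$ and points $z_0,\dots,z_m$ such that:
\begin{enumerate}
\item $G[g](z_i)=0$, and the terms attaining this maximum are exactly $U_i$ and $U_{i+1}$ (only $U_1$ for $i=0$, only $U_m$ for $i=m$);
\item $|\psi(U_i)(z_{i-1})+1|\le\eta$ and $|\psi(U_i)(z_i)-1|\le\eta$ for $1\le i\le m$;
\item no function $g(U_i)$ is constant.
\end{enumerate}
\end{definition}

The segments $[z_{i-1},z_i]$ lie on consecutive sides of the polygon $\{G[g]\le0\}$, and $\psi$ provides a coordinate that runs from about $-1$ to about $1$ along each of them.

\begin{lemma}\label{lem:step}
Suppose that $(g,\psi)$ has an $\eta$-chain of length $m$, with $0<\eta\le1/10$. For $\eps>0$ put
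\[
a=\frac g\eps-\frac32\psi,\qquad b=\frac g\eps+\frac32\psi,\qquad
g'=[-1;a,b],\qquad\psi'=[0;\,b+1,\,-a-1].
\]
For all sufficiently small $\eps$ the following hold.
\begin{enumerate}
\item The pair $(g',\psi')$ has a $7\eta$-chain of length $4m-1$.
\item For $1\le i<m$, the functions $a(U_i)$ and $a(U_{i+1})$ have independent gradients. At their common zero $w_i$ we have $b(U_i)>1$, $b(U_{i+1})<-1$, and $a(U)<0$ for all other terms $U$.
\end{enumerate}
\end{lemma}
\begin{proof}
In this proof we abbreviate $g(U_i)$ to $g_i$, and likewise for $\psi$, $a$ and $b$. Note that $b_i-a_i=3\psi_i$.

On the open segment $(z_{i-1},z_i)$ we have $g_i=0$ and all other terms are negative, since they are non-positive at both ends and negative at one of them. The gradients of $g_i$ and $\psi_i$ are independent, because $g_i$ is a non-constant function that vanishes on this segment while $\psi_i$ varies along it. For the same reason, the gradients of $g_i$ and $g_{i+1}$ are independent.

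The following table defines each of its points by two equations. The points $A_i,B'_i$ are defined for $1\le i\le m$, and $C_i,D_i,w_i$ for $1\le i<m$.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{c|l|l|l}
point & equations & other values & maximal terms of $g'$\\ \hline
$S$ & $a_1=1,\ \psi_1=\psi_1(z_0)$ & $b_1\approx-2$ & $(U_1,\emptyset)$\\
$A_i$ & $a_i=1,\ b_i=0$ & & $(U_i,\emptyset),\ (U_i,U_i)$\\
$B'_i$ & $a_i=0,\ b_i=1$ & & $(U_i,U_i),\ (\emptyset,U_i)$\\
$C_i$ & $b_i=1,\ a_{i+1}=0$ & $a_i\approx-2,\ b_{i+1}\approx-3$ & $(\emptyset,U_i),\ (U_{i+1},U_i)$\\
$D_i$ & $b_i=0,\ a_{i+1}=1$ & $a_i\approx-3,\ b_{i+1}\approx-2$ & $(U_{i+1},U_i),\ (U_{i+1},\emptyset)$\\
$E$ & $b_m=1,\ \psi_m=\psi_m(z_m)$ & $a_m\approx-2$ & $(\emptyset,U_m)$\\ \hline
$w_i$ & $a_i=0,\ a_{i+1}=0$ & $b_i\approx3,\ b_{i+1}\approx-3$ &
\end{tabular}
\end{center}
The equations of $A_i$ and $B'_i$ amount to $g_i=\eps/2$ and $\psi_i=\mp1/3$. As $\eps\to0$, these two points therefore converge to points of the open segment $(z_{i-1},z_i)$. In the other rows we multiply the equations on $a$ and $b$ by $\eps$, and obtain systems with a non-singular limit. Hence $S\to z_0$, $E\to z_m$, and $C_i,D_i,w_i\to z_i$.

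The third column follows from $b_i-a_i=3\psi_i$ and from condition~2 of the chain. The sign $\approx$ stands for an error of at most $3\eta+o(1)$, which is less than $3.5\eta<1$ for small $\eps$. If $g(U)$ is negative at the limit of one of our points, then $a(U)$ and $b(U)$ tend to $-\infty$ at that point. The last row now proves item~2. In the other rows, \eqref{eq:G} shows that $G[g']=0$ and that the maximal terms are those listed.

The new chain has the points $S,A_1,B'_1,C_1,D_1,A_2,\dots,A_m,B'_m,E$, and its terms are the $4m-1$ distinct pairs in the table. Condition~1 has just been checked. For condition~2, the table gives the following values:
\begin{center}
\renewcommand{\arraystretch}{1.2}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{c|c|l|l}
term & its value under $\psi'$ & at its first point & at its last point\\ \hline
$(U_i,\emptyset)$ & $b_i+1$ & $\approx-1$ at $D_{i-1}$ or $S$ & $1$ at $A_i$\\
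$(U_i,U_i)$ & $b_i-a_i$ & $-1$ at $A_i$ & $1$ at $B'_i$\\
$(\emptyset,U_i)$ & $-a_i-1$ & $-1$ at $B'_i$ & $\approx1$ at $C_i$ or $E$\\
$(U_{i+1},U_i)$ & $b_{i+1}-a_i$ & $\approx-1$ at $C_i$ & $\approx1$ at $D_i$
\end{tabular}
\end{center}
Each entry combines at most two of the previous errors, so its error is at most $7\eta$. Finally, under $g'$ each new term vanishes at two points of the new chain and is negative at the others, of which there are at least two. This gives condition~3.
\qed\end{proof}

\subsection{Many partitions at every height}

\begin{theorem}\label{th:lower}
Let $n=2^H$ with $H\ge5$. On $B_H$ there are a subadditive function $q_0$ and superadditive functions $q_1,q_2$ for which at least
\[
\frac3{512}\,n^2(\log_2n-4)
\]
partitions are each the unique maximizer of $Q_{(\alpha,\beta)}$ for some $\alpha,\beta>0$. Theorems~\ref{th:count} and~\ref{th:algo} are therefore optimal for balanced dendrograms, up to a constant factor.
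\end{theorem}
\begin{proof}
\emph{Construction.} Subscripts of labellings now denote heights. On $B_1$ let $g_1=y$ and $\psi_1=x$. The points $(-1,0)$ and $(1,0)$ give a chain of length $1$ with no error. For $h=1,\dots,H-1$ we apply Lemma~\ref{lem:step} to $(g_h,\psi_h)$, with $\eta=7^{h-H}/10$ and a small $\eps_h\le1/10$. This yields labellings $a_h,b_h$ of $B_h$ and $g_{h+1},\psi_{h+1}$ of $B_{h+1}$. The chain at height $h$ has length $m_h=(4^h+2)/6$.

Once $\eps_j$ is fixed, consider $1\le i<m_j$ and the terms $U_i,U_{i+1}$ of the chain at height $j$. By Lemma~\ref{lem:step}(2) and \eqref{eq:G}, we can fix a compact neighbourhood $W_{j,i}$ of $w_i$ on which
\[
G[g_{j+1}]>0,\qquad b_j(U_i)+1>0,\qquad b_j(U_{i+1})+1<0,
\]
and $a_j(U)<0$ for all $U\ne U_i,U_{i+1}$. On $W_{j,i}$ we define
\[
\xi=-\frac{a_j(U_i)}{b_j(U_i)+1},\qquad
\xi^+=-\frac{a_j(U_{i+1})}{b_j(U_{i+1})+1}.
\]
The numerators vanish at $w_i$ and have independent gradients. By the inverse function theorem, the image of $W_{j,i}$ under $(\xi,\xi^+)$ is a neighbourhood of $(0,0)$.

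We choose $\eps_1,\eps_2,\dots$ in this order. Besides the conclusions of Lemma~\ref{lem:step}, we require the following of $\eps_h$, for all $|\tau|,|\kappa|\le5\eps_h$.
\begin{itemize}
\item[(a)] On each $W_{j,i}$ with $j<h$, both $G[g_h+\tau\psi_h+\kappa]$ and $G[g_{h+1}]$ are positive.
\item[(b)] On each $W_{j,i}$ with $j=h-1$, all terms other than $U_i,U_{i+1}$ are negative under $a_j+\tau(b_j+1)$. Moreover, the image of $W_{j,i}$ under $(\xi,\xi^+)$ contains $[-5\eps_h,5\eps_h]^2$.
\end{itemize}
Requirement (b) holds for small $\eps_h$ by compactness and the previous paragraph. For (a), we know by induction that $G[g_h]>0$ on these finitely many compact sets. As $\eps_h\to0$, both $G[g_h+\tau\psi_h+\kappa]$ and $\eps_hG[a_h]$ converge to $G[g_h]$ uniformly on them, and $G[g_{h+1}]\ge G[a_h]-1$.

\smallskip
\emph{The subtrees.} We label $B_H$ by $g_H$. We claim that the subtree of each node of height $h\ge1$ carries a positive multiple of $g_h+\tau\psi_h+\kappa$, where $\tau=\kappa=0$ if $h=H$ and $|\tau|,|\kappa|\le5\eps_h$ otherwise, and that nodes of equal height have distinct values of $\tau$.

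Indeed, with $\eps=\eps_h$, the two subtrees of $g_{h+1}+\tau\psi_{h+1}+\kappa$ carry
\begin{align*}
a_h+\tau(b_h+1)&=\frac{1+\tau}{\eps}\Big(g_h-\frac{3\eps}2\,\frac{1-\tau}{1+\tau}\,\psi_h+\frac{\eps\tau}{1+\tau}\Big),\\
b_h-\tau(a_h+1)&=\frac{1-\tau}{\eps}\Big(g_h+\frac{3\eps}2\,\frac{1+\tau}{1-\tau}\,\psi_h-\frac{\eps\tau}{1-\tau}\Big).
\end{align*}
Since $|\tau|\le1/2$, the new coefficients are at most $5\eps$ in absolute value. The coefficient of $\psi_h$ is negative on the left and positive on the right, and on each side it is an injective function of $\tau$. The claim follows by downward induction.

\smallskip
\emph{Counting.} Fix $2\le j\le H-3$ and $1\le i<m_j$. Let $\tau_1<\dots<\tau_r$ be the values of $\tau$ at the $r=2^{H-j-1}$ nodes of height $j+1$. For each pair $1\le k<l\le r-1$, requirement (b) provides a point $z\in W_{j,i}$ with
\[
\tau_k<\xi^+<\tau_{k+1},\qquad\tau_l<\xi<\tau_{l+1}.
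\]
By (a) and the claim, every optimal partition at $z$ splits all nodes of height greater than $j$. The left subtree of the node with value $\tau_s$ carries a positive multiple of $a_j+\tau_s(b_j+1)$. Under the latter labelling, $U_i$ and $U_{i+1}$ have the values
\[
\big(b_j(U_i)+1\big)(\tau_s-\xi)\qquad\text{and}\qquad
\big(b_j(U_{i+1})+1\big)(\tau_s-\xi^+),
\]
and all other terms are negative. This subtree is therefore cut according to $U_{i+1}$ if $s\le k$, is kept as one community if $k<s\le l$, and is cut according to $U_i$ if $s>l$.

Such a partition determines $j$, because its largest community has $2^j$ vertices. It then determines $k$, $l$ and $i$ by the description just given. Since $m_j-1\ge4^j/8$ and $r\ge4$, the number of distinct partitions is at least
\[
\sum_{j=2}^{H-3}(m_j-1)\binom{r-1}2
\ \ge\ \sum_{j=2}^{H-3}\frac{4^j}8\cdot\frac{3\cdot4^{H-j-1}}{16}
\ =\ \frac3{512}\,n^2(H-4).
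\]

\smallskip
\emph{Monotone criteria.} By the claim, the gain $\gamma$ of a node is a positive multiple of $y+\tau x+\kappa$ at height $1$, and of $-1+\kappa$ at greater heights, with $|\tau|,|\kappa|\le1/2$. Choose $R>0$ and $L>R+1$ such that all the points $z$ used above satisfy $|x|<R$ and $y>-L$. Let $q_0,q_1,q_2$ have the respective gains
\[
\gamma_0=\partial\gamma/\partial y\ge0,\qquad
\gamma_1=\gamma(-R,-L)<0,\qquad\gamma_2=\gamma(R,-L)<0.
\]
Then $q_0$ is subadditive on the dendrogram, and $q_1,q_2$ are superadditive. Moreover
\[
\gamma(z)=(y+L)\gamma_0+\frac{R-x}{2R}\gamma_1+\frac{R+x}{2R}\gamma_2 .
\]
After division by $y+L$, each of our points thus corresponds to some $\alpha,\beta>0$.

Finally, the description of the optimal partitions rests on finitely many strict inequalities. A small generic change of the gains $\gamma_1$ preserves these inequalities and the signs of these gains, and it makes the maximizer unique at each of our points. Each of these maximizers then has its own piece in the output of Theorem~\ref{th:algo}.
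\qed\end{proof}

\section{Conclusion}

A dendrogram can be post-processed exactly for all values of two scale factors, with no assumption on the three additive criteria, in $n$ times the time that Pons and Latapy need for one factor. For balanced dendrograms, both the largest number of best partitions and the time needed to compute their map are $\Theta(n^2\log n)$.

Two questions are left open. For dendrograms of arbitrary shape, we have only located the largest number of best partitions between $\Omega(n^2\log n)$ and $\mathcal{O}(n^3)$. Also, our lower bound uses criteria designed for the purpose, with gains of very different magnitudes. We do not know whether criteria such as the modularity of an actual network can reach it.

\end{document}
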